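# On the Trade-off between Loads and Stores in Local Register Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farach-Colton and Liberatore gave a 2-approximation algorithm for local register allocation (LRA). We ask how far the factor on the load cost can be lowered, and at what price in the factor on the store cost. If loads are charged a factor $1+\delta$, for small $\delta$, we show that a polynomial-time algorithm must charge stores a factor $\Omega(1/\delta)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even with unit spill costs and register pressure at most one, where we match it for every fixed $\delta$. Against the linear relaxation of Farach-Colton and Liberatore, the best factor on stores is $\Theta(\delta^{-1}\log\delta^{-1})$. We construct instances that force this factor, and a randomized polynomial-time algorithm that attains it for arbitrary costs and pressures.

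## 1. INTRODUCTION

A variable that is spilled from a register is stored once, but it may be reloaded many times. Minimizing loads alone is a network flow problem. Register allocation in straight-line code is hard because one store is shared by many loads. This paper measures how much that sharing costs an efficient algorithm.

### 1.1. *Loads and Stores*

Call an algorithm an *$(a,b)$-approximation* if its expected cost is at most $a\ell+bs$ whenever the instance has an allocation of load cost $\ell$ and store cost $s$. The algorithm of Farach-Colton and Liberatore [7] spreads the cost of a store over the possible evictions of a variable and solves a flow problem. It achieves $a=b=2-1/K$, where $K$ is the largest number of value ranges of a variable.

Suppose that each stored value is reloaded often, so that $s$ is much smaller than $\ell$. The guarantee above is then close to 2, although the hard part of the objective is small. One would like to bring $a$ down to $1+\delta$. Our question is how fast $b$ must grow.

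### 1.2. *Previous Work*

The formal study of LRA begins with Horwitz *et al.* [12], and NP-hardness is due to Carlisle [4]. The paper [7] gives a reduction from set cover, as well as the integer program that we use. Beckmann *et al.* [3] prove that off-line writeback-aware caching is Max-SNP hard. For the on-line problem with cache size $k$, Bansal, Naor, and Talmon [2] obtain the ratio $O(\log^2k)$. They show by way of set cover that it is optimal in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We know of no earlier lower bound on $b$ that is polynomial in $1/\delta$.

Several of our tools come from elsewhere. Two-factor guarantees and the rescaling of one part of the objective are familiar from facility location [6, 13]. Random sparsification of hard instances is used, for example, by Trevisan [16]. Preserving flows by sampling arcs goes back to Karger [14]. Lemma 4.5 constructs an $\varepsilon$-net [10] that is quasi-uniform in the sense of Varadarajan [17] and Chan *et al.* [5]. The two shifted grids of Lemma 4.6 are the standard one-third trick.

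### 1.3. *New Results*

We prove two lower bounds for all small $\delta$. Both hold for write-back paging with *unit pressure*, that is, with at most one live variable more than there are registers.

First, a polynomial-time $(1+\delta,b)$-approximation requires $b=\Omega(1/\delta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For unit costs and unit pressure, we attain $b=O(1/\delta)$ in randomized time $n^{O(1/\delta)}$.

Second, a guarantee that is proved against the linear relaxation of [7] requires $b=\Omega(\delta^{-1}\log\delta^{-1})$, unconditionally. We attain this bound on all LRA instances in randomized polynomial time. In particular, on instances with unit costs and unit pressure, the relaxation is weaker than polynomial time by a logarithmic factor.

These bounds carry over to ordinary approximation ratios. Suppose that some optimum allocation has $\ell\ge\lambda s$, where $\lambda$ is a large constant. Then the ratio $1+O(\sqrt{\log\lambda/\lambda})$ is achievable. For unit costs and unit pressure, the best randomized polynomial-time ratio is $1+\Theta(1/\sqrt\lambda)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

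For general instances, a factor $\log\delta^{-1}$ remains between our algorithm and our computational lower bound. We also do not determine the best ratio when $\ell/s$ is unrestricted.

### 1.4. *Contents*

Section 2 fixes the model. Section 3 proves the lower bounds, and Section 4 gives the algorithms that match them. The Appendix illustrates the hardness gadget.

## 2. PRELIMINARIES

We follow [7]. An instance has size $n$ and $N$ registers. Variable $i$ has spill cost $S_i\ge1$, and $W$ is the set of variables written in the basic block. In *write-back paging*, all spill costs are 1 and each step references one variable.

A *value range*, or simply *range*, is a maximal interval of steps during which a live variable can be evicted. We write $i(e)$ for the variable of range $e$, and $S_e=S_{i(e)}$. The ranges of one variable are disjoint. Evicting along $e$ has load cost $c_e=S_e$, except that $c_e=0$ for the final range of a variable that is live on exit. The *pressure* $\rho_j$ is the number of live variables that must be out of registers at step $j$.

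By [7, Section 4.4], LRA is the problem of minimizing $\ell+s$ over the 0–1 solutions of

$$
\begin{gathered}
\ell=\sum_e c_ey_e,\qquad s=\sum_{i\in W}S_ix_i,\\
\sum_{e\ni j}y_e\ge\rho_j\ \text{ for all } j,\qquad y_e\le x_{i(e)}\ \text{ if } i(e)\in W.
\end{gathered}\tag{1}
$$

A *fractional solution* has $0\le y\le1$ and $x\ge0$. An $(a,b)$-approximation holds *against the relaxation* if the bound $a\ell+bs$ is valid for every fractional solution. Randomized algorithms must always return a feasible allocation.

Without the $x_i$, and for any nonnegative costs on the ranges, (1) is a minimum cost flow problem. It then has an integral optimum that can be found in polynomial time [7, Section 4.2].

## 3. HARDNESS OF THE TRADE-OFF

### 3.1. *Interval Systems*

An *interval system* consists of a row of points and of $M$ variables. Each variable owns some pairwise disjoint intervals of points, and every point lies in some interval. A *cover* is a set of intervals whose union is the whole row. Its load cost is its size, and its store cost is the number of distinct owners. Fractional covers are defined as in (1), with all pressures equal to 1.

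The next lemma adapts the repetition idea of [7, Theorem 3.2].

**LEMMA 3.1.** *An interval system can be turned in polynomial time into a write-back paging instance with unit pressure and the same optimum cost. Every integral or fractional cover gives a solution of (1) of the same kind, with the same $\ell$ and $s$.*

*Proof.* Take $N=M$ initially empty registers, with no variable live on exit. Begin by writing the $M$ variables. For each point in turn, create two *copies*, where a copy writes a fresh variable and immediately reads it. Between consecutive copies, read one at a time all variables that own no interval containing the points of both copies. Read all $M$ variables before the first copy and after the last.

The pressure is 1 within the copies and 0 elsewhere. A range that meets a copy either corresponds to an interval of the system or meets just that one copy. Hence covers give solutions as claimed.

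Conversely, suppose that an allocation chooses no interval through some point. It then pays for two single-copy ranges at that point. Replace them by any interval through the point, at the cost of one load and at most one store. Repeating this yields a cover of no greater cost. ∎

### 3.2. *A Computational Lower Bound*

A *label cover* instance is a simple biregular bipartite graph with sides $U$ and $V$, together with a surjection $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. Its value is the largest fraction of edges with $\pi_{uv}(a_u)=a_v$, over all labelings $a_u\in\Sigma$, $a_v\in\Sigma'$. We use the following consequence of the PCP theorem [1] and parallel repetition [15], in the regular form of [8].

> There is a constant $c_0\ge1$ such that, for every fixed $\eta\in(0,1/2]$, it is NP-hard to distinguish value 1 from value at most $\eta$ on instances with $|\Sigma|\le\eta^{-c_0}$.

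**THEOREM 3.2.** *There is a constant $c>0$ such that, for every sufficiently small fixed $\delta>0$, write-back paging with unit pressure has no randomized polynomial-time $(1+\delta,c/\delta)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The gadget has $T$ columns and one track for each label. A shortest cover may change tracks only downward in a random order. Consistent labels need one stored variable per column. Inconsistent labels need about $T$ per column before a descending sequence is likely to exist.

*Proof.* Fix an integer $T\ge256$, and take a label cover instance with $\eta=T^{-7}$. Put

$$m=|U|,\quad q=|\Sigma|,\quad B=|\Sigma'|,\quad c_1=\lceil400c_0\rceil,\quad G=c_1Tm,\quad k=Tm/100.$$

The variables are the pairs $(u,a)\in U\times\Sigma$. The row consists of $G$ independent gadgets, placed side by side.

To build a gadget, choose a uniform $v\in V$, independent uniform neighbors $u_1,\dots,u_T$ of $v$, and a uniform bijection $\mathrm{rk}:\Sigma'\to\{1,\dots,B\}$. The points of the gadget are $B,B+1,\dots,TB$. For each *column* $h=1,\dots,T$ and each $a\in\Sigma$, the variable $(u_h,a)$ owns the interval

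$$[(h-1)B+p,\ hB+p-1],\qquad p=\mathrm{rk}(\pi_{u_hv}(a)),$$

truncated to the gadget. A variable has the same rank $p$ in all columns of a gadget where it occurs, so its intervals are disjoint. Surjectivity ensures that all points are covered.

An interval of column $h$ contains $hB$ and no other multiple of $B$. So a cover of the gadget needs an interval from every column. One interval from each column forms a cover exactly when the ranks satisfy

$$p_1\ge p_2\ge\dots\ge p_T.\tag{2}$$

In particular, every cover of the row has $\ell\ge GT$.

If the value is 1, a satisfying labeling gives equal ranks within each gadget. Hence there is a cover with $\ell=GT$ and $s\le m$.

Now let the value be at most $\eta$. We claim that, with probability at least $0.98$, every cover costs at least $GT+k$.

Fix a set $X$ of at most $k$ variables, and let $X_u=\{a:(u,a)\in X\}$ be the *list* of $u$. Call a gadget *sparse* if $\sum_h|X_{u_h}|\le T^2/6$. Call it *cheap* if it can be covered by $T$ intervals owned by $X$. We first bound the probability that a gadget is both.

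Call a list *short* if its size is between 1 and $T^2$. Let $\beta$ be the probability that two independent neighbors of a random $v$ have short lists whose projections intersect. Label each $u$ by a random member of its list. Label each $v$ by projecting a fresh random member of the list of a random neighbor. Use arbitrary labels where a list is empty. This labeling satisfies an expected fraction at least $\beta/T^4$ of the edges, so $\beta\le T^{-3}$. Thus, with probability at least $1-1/(2T)$, no two columns have short lists with intersecting projections.

Condition on vertices $v,u_1,\dots,u_T$ for which this holds and the gadget is sparse. By the inequality of arithmetic and geometric means, there are at most $(T/6)^T$ ways to choose one member of each list. Each choice has $T$ distinct projections, so it satisfies (2) with probability $1/T!$. Therefore

$$\Pr[\text{sparse and cheap}]\le\frac1{2T}+\Big(\frac e6\Big)^T\le\frac1T .$$

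The probability that at least $G/4$ gadgets are sparse and cheap is then at most $2^GT^{-G/4}\le T^{-G/8}$. The number of sets $X$ is at most $q^k(1+1/q)^{mq}\le T^{7c_0k}e^m$. By a union bound, with probability at least $0.99$, every $X$ leaves fewer than $G/4$ gadgets sparse and cheap.

Next we count the gadgets that are not sparse. A vertex of $U$ occupies $\Delta=GT/m=c_1T^2$ columns in expectation. Call a gadget *crowded* if one of its vertices $u_h$ occupies more than $2\Delta$ columns of the other gadgets. For a fixed vertex, that number has mean at most $\Delta$ and variance at most $T\Delta$. By Chebyshev's inequality, a gadget is crowded with probability at most $T^2/\Delta\le1/400$. So, with probability at least $0.99$, at most $G/4$ gadgets are crowded.

Every vertex $u_h$ of an uncrowded gadget occupies at most $3\Delta$ columns in all. Hence, for every $X$, the list sizes in uncrowded gadgets sum to at most $3\Delta k=3GT^2/100$. Fewer than $G/4$ of those gadgets fail to be sparse.

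It follows that at least $G/4\ge k$ gadgets are not cheap, whatever the set $X$. A cover thus has more than $k$ owners or at least $GT+k$ intervals. This proves the claim.

Finally, let $T=\lfloor1/(800c_1\delta)\rfloor$, and run a $(1+\delta,T/800)$-approximation on the instance given by Lemma 3.1. Its cost is always at least $GT$. If the value is 1, its expected cost is at most

$$GT+\delta c_1T^2m+Tm/800\le GT+k/4 .$$

By Markov's inequality, the cost is then below $GT+k$ with probability at least $3/4$. If the value is at most $\eta$, this happens with probability at most $0.02$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### 3.3. *A Larger Gap for the Relaxation*

**THEOREM 3.3.** *There is a constant $c>0$ such that, for every sufficiently small $\delta>0$, some write-back paging instance with unit pressure has a fractional solution with costs $\ell,s>0$, while every allocation costs at least*

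$$(1+\delta)\ell+c\,\delta^{-1}\ln(\delta^{-1})\,s.$$

The owners of the intervals will repeat periodically. A single rare run of unstored variables then obstructs the cover in every period.

*Proof.* Put

$$m=\lfloor1/(8\delta)\rfloor,\qquad P=m^2,\qquad w=P+m,\qquad k=\lfloor(m\ln m)/4\rfloor.$$

There are $4w$ variables and $k$ independent gadgets, each with points $1,\dots,3mw+1$. For each gadget, choose a random injection $\varphi$ from $\mathbb Z_{2P}$ to the variables. For $2-w\le a\le3mw+1$, give the interval $[a,a+w-1]$, truncated to the gadget, to the variable $\varphi(a\bmod2P)$. The intervals of one variable are disjoint because $2P\ge w$.

Setting every $x_i$ and $y_e$ to $1/w$ gives a fractional cover with $\ell=(3m+1)k$ and $s=4$. Any integral cover needs at least $3m+1$ intervals in each gadget.

Fix a set $X$ of at most $k$ variables. Call $p\in\{m,2m,\dots,m^2\}$ a *trap* of a gadget if $\varphi$ maps none of the $2m$ residues in

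$$[p-m+1,\,p]\ \cup\ [p+P-m+1,\,p+P]$$

into $X$. An interval that contains both $j$ and $j+P$ has $a\in[j-m+1,j]$. So if $p$ is a trap, no interval owned by $X$ contains two of the points $p+hP$, $0\le h\le3m+2$. All these points lie in the gadget, since $(3m+3)P=3mw$. A gadget with a trap therefore cannot be covered by fewer than $3m+3$ intervals owned by $X$.

Reveal $\varphi$ one residue at a time. Each value falls in $X$ with conditional probability at most $k/(2w)$. The $m$ candidates $p$ use disjoint sets of residues. For large $m$, each candidate is a trap, given the earlier ones, with probability at least

$$\Big(1-\frac k{2w}\Big)^{2m}\ge e^{-2k/m}\ge m^{-1/2}.$$

Thus a gadget has no trap with probability at most $e^{-\sqrt m}$. The probability that some $X$ leaves at least half of the gadgets without a trap is at most

$$(4w+1)^k\,2^k\,e^{-k\sqrt m/2}<1.$$

Fix an outcome in which no $X$ does so. Every cover has more than $k$ owners or at least $\ell+k$ intervals. Its cost is therefore at least $\ell+k\ge(1+\delta)\ell+(k/8)s$. Lemma 3.1 completes the proof. ∎

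## 4. ALGORITHMS

We now show that Theorem 3.2 is tight on the class of instances it uses, and that Theorem 3.3 is tight for all of LRA.

### 4.1. *Two Simplifications*

We first remove the ranges with $c_e=0$. If $i(e)\notin W$, we evict along $e$ for free and lower the pressures accordingly. If $i(e)\in W$, we raise $c_e$ to $S_e$. This adds at most $s$ to the load cost of any solution. An $(a,b)$-approximation for the new instance is thus an $(a,a+b)$-approximation for the old one. From now on $c_e=S_e$.

Both algorithms solve a linear program in which stores are overcharged, and then buy a multiple of its stores. That purchase may be expensive at any one scale. The next lemma shows that it suffices to try all smaller scales as well.

**LEMMA 4.1.** *Let $A_p$, $g_p$, and $\eta_p\ge0$ be numbers, for $0\le p\le P$. Suppose that $A_0\le g_0+\eta_0$ and that, for $p\ge1$,*

$$\eta_{p-1}\le2\eta_p,\qquad A_p\le g_p+\tfrac14(g_p-g_{p-1})+\eta_p.$$

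*Then $\min_pA_p\le g_P+2\eta_P$.*

*Proof.* Let $h_p=\min_{p'}A_{p'}-g_p$. Then $h_0\le\eta_0$ and $h_p\le\frac15h_{p-1}+\frac45\eta_p$. Induction gives $h_p\le2\eta_p$. ∎

### 4.2. *Unit Pressure*

**THEOREM 4.2.** *For $0<\delta\le1/2$, LRA with unit spill costs and unit pressure has a randomized $(1+\delta,O(1/\delta))$-approximation that runs in time $n^{O(1/\delta)}$.*

Delete the steps of pressure 0, so that the task is to cover the remaining steps by ranges. Compute a cover of minimum size $\ell_0$ by the furthest-first rule: repeatedly take the range that extends furthest among those containing the first uncovered step. We may assume $\ell_0>0$.

Let $T$ be a power of two. Cut the row after the end of every $T$th chosen range. This creates at most $\ell_0$ *windows*, separated by at most $\ell_0/T$ cuts.

A *plan* for a window is an inclusion-minimal cover of it by at most $2T$ ranges. The *price* of the plan is its size, and it *uses* the variables of $W$ that own its ranges. There is also a *default plan*, which has price $2T$ and uses no variable. It takes the at most $T$ furthest-first ranges and pays for their stores out of its price.

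The linear program chooses a distribution over plans for each window, and numbers $x_i\ge0$. In every window, the probability of using $i$ must be at most $x_i$. The objective is the total expected price plus $80T\sum_ix_i$. Let $g(T)$ be the optimum, and let $X(T)=\sum_ix_i$ in an optimum solution.

The algorithm *picks* each $i\in W$ independently with probability $\min\{1,10Tx_i\}$ and stores it. In each window, it then follows the cheapest plan that uses only picked variables.

*Proof of Theorem 4.2.* A minimal cover has at most two ranges through any step. Splitting it at a cut therefore adds at most 2 to its total size. Each part can be made minimal, and can be replaced by the default plan if it is too large. A default plan splits into default plans at no extra price. Hence, for every allocation with costs $\ell$ and $s$,

$$g(T)\le\ell+\frac{2\ell_0}T+80Ts,\qquad g(T/2)\le g(T)-40TX(T)+\frac{4\ell_0}T.\tag{3}$$

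Divide the distribution of each window $I$ into its cheaper and its dearer half, splitting an atom if necessary. Let $a_I^-$ and $a_I^+$ be the mean prices of the halves. Keeping only the cheaper halves and doubling $x$ is feasible. By optimality, $\sum_I(a_I^+-a_I^-)/2\le80TX(T)$, and so

$$\sum_Ia_I^+\le g(T).$$

We claim that the price paid in $I$ is at most $a_I^+$ with probability at least $1-e^{-T}$. For this claim we may lower the picking probabilities to $1-e^{-10Tx_i}$.

Run the following search in $I$ for at most $2T$ rounds. Inspect the ranges through the first uncovered step, in decreasing order of right end. Take the first one whose variable is picked or lies outside $W$, and stop if there is none. Let $Y$ be the set of variables of $W$ that were inspected and found unpicked.

Keep a product, initially 1. When $i\in W$ is first inspected, multiply it by $1/2$ if $i$ is picked, and by $e^{5Tx_i}$ otherwise. With $u=e^{-5Tx_i}$, the expected factor is $u+(1-u^2)/2\le1$. At most $2T$ picked variables are inspected. Markov's inequality gives

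$$\Pr\Big[\sum_{i\in Y}x_i\ge\tfrac12\Big]\le4^Te^{-5T/2}\le e^{-T}.$$

Outside this event, some plan in the cheaper half uses no variable of $Y$. Its price is at most $a_I^+$. If it is the default plan, the claim follows. Otherwise the search rejects none of its ranges, so each round advances at least as far as the plan's range through the current step. The search then covers $I$ with no more ranges than the plan has. This proves the claim.

The expected total cost is thus at most $g(T)+2Te^{-T}\ell_0+10TX(T)$. For $T\ge2$, by (3), this is at most

$$g(T)+\tfrac14\big(g(T)-g(T/2)\big)+3\ell_0/T.$$

For $T=1$, use only default plans, at cost at most $2\ell_0$.

Run the scales $1,2,4,\dots,T$ and return the best allocation. By Lemma 4.1 and (3), its expected cost is at most $(1+8/T)\ell+80Ts$. Take $T$ between $8/\delta$ and $16/\delta$. ∎

### 4.3. *General LRA*

**THEOREM 4.3.** *For $0<\delta\le1/2$, LRA has a randomized $(1+\delta,O(\delta^{-1}\log\delta^{-1}))$-approximation against the relaxation. It runs in time polynomial in the input size and in $\log\delta^{-1}$.*

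Let $t\ge t_0$ be powers of two, where $t_0$ is a sufficiently large absolute constant. Put $\varepsilon=100(\ln t)/t$. At scale $t$, the algorithm has three steps.

1. Find a fractional solution $(x,y)$ that minimizes $\ell+8ts$. Let $g(t)$ be the minimum, and let $s(t)$ be the store cost of this solution.
2. Draw independent uniform numbers $\theta_i\in[0,1]$. *Pick* and store each $i\in W$ with $\theta_i\le tx_i$.
3. Give range $e$ the cost $S_e$ if $i(e)$ is picked or lies outside $W$, and the cost $2S_e$ otherwise. Solve the resulting flow problem.

Step 2 has expected cost at most $t\,s(t)$. The costs in Step 3 pay for all loads and all remaining stores.

**LEMMA 4.4.** *The expected optimum of the flow problem in Step 3 is at most $(1+O(\varepsilon))\,g(t)$.*

The proof occupies the rest of this subsection and the next two. Duality gives each step a length, and the loss is essentially the length that is covered more often than necessary. We show that the sampled ranges, after a cheap repair, cross every cut of the flow network often enough. A circulation then covers the steps with little excess. The repair is needed only in the analysis.

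**Dual lengths.** Take an optimum dual solution. Let $z_j\ge0$ be the multipliers of the pressure constraints. Let $w_e\ge0$ be those of the constraints $y_e\le x_{i(e)}$, with $w_e=0$ if $i(e)\notin W$. Dual feasibility gives $\sum_{e:\,i(e)=i}w_e\le8tS_i$. Write $z(e)=\sum_{j\in e}z_j$.

Let $E_1=\{e:y_e=1\}$ and $F=\{e:0<y_e<1\}$. Let $d_j$ be $\rho_j$ minus the number of ranges of $E_1$ through $j$. Delete the steps that lie in no range of $F$, since $E_1$ already meets their pressure, and renumber the others.

The *mass* $y(Y)$ of a set $Y$ of ranges is $\sum_{e\in Y}y_e$. Its *depth* at $j$ is the mass of its ranges through $j$. Complementary slackness gives $z(e)=S_e+w_e$ for $e\in F$. It also shows that, if $z_j>0$, the depth of $F$ at $j$ equals the integer $d_j$, so that $d_j\ge1$. Consequently,

$$D:=\sum_jz_jd_j=\sum_{e\in F}y_ez(e),\qquad \sum_{e\in E_1}S_e+D\le g(t).\tag{4}$$

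Let $H$ consist of the ranges $e\in F$ with $i(e)\in W$, $x_{i(e)}<1/t$, and $z(e)<2S_e$. Every range of $F\setminus H$ costs at most $z(e)$ in Step 3. Every $e\in H$ satisfies

$$y_e<1/t,\qquad S_e\le z(e)<2S_e.\tag{5}$$

Say that $e\in H$ *appears at rate $u$* if $\theta_{i(e)}\le uy_e$. Let $R$ be the set of ranges that appear at rate $t$. Their variables are picked, so they too cost at most $z(e)$.

**Strands.** Let $\mu_j$ be the depth of $H$ at $j$. Repeatedly remove from $H$ an inclusion-minimal subset whose depth at every step is at least the smaller of $1/16$ and the depth that remains there.

Such a subset has depth at most $2(1/16+1/t)\le1/4$. To see this, consider its ranges through a step. Collect those that extend furthest left until their mass reaches $1/16$, and do the same on the right. Any other range through the step would be redundant.

Divide each removed subset according to the maximal intervals of steps that it covers, and call the parts *strands*. Step $j$ is covered by at most $16\mu_j+1$ strands.

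**Nodes and groups.** Regard step $j$ as joining *node* $j-1$ to node $j$, and place node $j$ at coordinate $Z(j)=z_1+\dots+z_j$. A range $e$ becomes an arc with tail $a_e$ and head $b_e$. It covers the steps $a_e+1,\dots,b_e$ and has length $z(e)$. A *segment* is a set of consecutive nodes.

We will use the following observation twice. Given arcs of total mass $\mu$ and a number $\gamma>0$, the nodes can be divided into at most $4\mu/\gamma+1$ segments, each of which is a single node or carries arc endpoints of mass at most $\gamma$. Indeed, alternately take a longest run, possibly empty, of endpoint mass at most $\gamma$, and then one node. Each such pair carries endpoint mass more than $\gamma$, out of a total of $2\mu$. We call these segments *$\gamma$-groups*.

### 4.4. *Sampling a Strand*

Fix one strand. For sets of nodes $A$ and $B$, let $[A,B]$ be the set of its arcs with tail in $A$ and head in $B$. This set is a *box* if $A$ and $B$ are segments and $A$ lies entirely to the left of $B$. The arcs of a box share a step. They therefore have distinct variables and total mass at most $1/4$.

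**LEMMA 4.5.** *There is a random set $R_1$ of arcs, with $\Pr[e\in R_1]\le y_e/t$, such that $R\cup R_1$ meets every box of mass at least $\varepsilon$.*

*Proof.* For $k\ge0$, put $u_k=4^kt$ and $\gamma_k=\varepsilon/2^{k+1}$. Call step $j$ *$k$-bad* if some box, all of whose arcs cover $j$, has mass at least $\gamma_k$ and has no arc that appears at rate $u_k$.

Form $(\gamma_k/8)$-groups for the arcs through $j$. There are at most $9/\gamma_k$ groups. Shrinking the two segments of such a box to unions of groups loses mass at most $\gamma_k/2$. Hence

$$\Pr[j\text{ is }k\text{-bad}]\le(9/\gamma_k)^4e^{-u_k\gamma_k/2}\le16^k\,t^{\,4-25\cdot2^k}.$$

Put $e$ in $R_1$ if, for some $k$, it appears at rate $u_{k+1}$ and its first step is $k$-bad. The first event depends only on $\theta_{i(e)}$ and is decreasing in it. The second event is increasing in $\theta_{i(e)}$. The two are thus negatively correlated [9], and

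$$\Pr[e\in R_1]\le\sum_{k\ge0}4^{k+1}ty_e\cdot16^k\,t^{\,4-25\cdot2^k}\le y_e/t.$$

Now suppose that $R$ misses a box of mass at least $\varepsilon$. Take the largest $k$ for which it contains a box $Q$ of mass at least $\varepsilon/2^k$ with no arc appearing at rate $u_k$. There is a largest such $k$, because all arcs appear at a high enough rate.

Let $a$ be a weighted median of the tails in $Q$. Let $Q^-$ and $Q^+$ consist of the arcs of $Q$ with tail at most $a$ and at least $a$, respectively. Both are boxes of mass at least $\gamma_k$. By the choice of $k$, some $e\in Q^+$ appears at rate $u_{k+1}$. All arcs of $Q^-$ cover the first step of $e$, so that step is $k$-bad. Hence $e\in R_1$. ∎

A union of many boxes is harder to handle, because it can contain many arcs of the same variable. Here (5) helps: those arcs all have nearly the same length. For an integer $b\ge0$, let *band $b$* consist of the arcs of the strand with $t^b\le S_e<t^{b+1}$. Write $[A,B]_b$ for the part of $[A,B]$ in band $b$.

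**LEMMA 4.6.** *There is a random set $R_2$ of arcs with the following properties. The expectation of $\sum_{e\in R_2}S_e$ is at most $t^{-1}\sum_eS_ey_e$, the last sum being over the strand. For every band $b$, and all disjoint node sets $A$ and $B$ that consist of $k$ segments in total,*

$$4\,y([A,B]_b)\le\big|(R\cup R_2)\cap[A,B]_b\big|+O(\varepsilon k).$$

*Proof.* Fix a band. The *level* of variable $i$, and of its arcs, is $h=\lfloor\log_2S_i\rfloor$. By (5), an arc of level $h$ has length in $[2^h,2^{h+2})$.

We use two grids, indexed by $\sigma\in\{0,1\}$. The *cells* of level $h$ in grid $\sigma$ are the half-open intervals between consecutive points of

$$2^{h+4}\big(\mathbb Z+(-1)^h\sigma/3\big).$$

In each grid, a cell is the union of two cells of the next lower level. The endpoints of the two grids at level $h$ are at least $2^{h+4}/3$ apart. So each arc lies inside a cell of its own level in one of the grids, and we assign it to such a cell.

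A cell receives at most 16 arcs of one variable. We can therefore divide the band into 32 classes, such that each class uses one grid and no cell receives two arcs of the same variable from that class.

Fix a class and a *root*, meaning a cell at the top level of the band. Consider the arcs of the class that are assigned to the root or to its subcells. The root has length $8t^{b+1}$, the depth is at most $1/4$, and each arc has length at least $t^b$. So these arcs have mass at most $2t$. Divide the nodes of the root into $(1/t)$-groups. Call the steps between consecutive groups *borders*. There are at most $8t^2$ borders.

A *coloring* $\chi$ of a cell $I$ gives each of its nodes one of the colors red, blue, and white, with changes of color only at borders. Let $\|\chi\|$ be the number of changes. Let $Q(\chi)$ be the set of arcs under consideration that are assigned to $I$ or to its subcells and that have a red tail and a blue head. This set is empty if $\chi$ is constant. Define

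$$\xi_e=\exp\Big(\frac t8\big(4y_e-\mathbf 1[e\in R]\big)\Big),\qquad \Psi(I)=1+\sum_{\chi\text{ nonconstant}}t^{-5\|\chi\|}\prod_{e\in Q(\chi)}\xi_e .$$

Since $\Pr[e\in R]=ty_e$, we have

$$\mathbb E\,\xi_e=e^{ty_e/2}\big(1-ty_e(1-e^{-t/8})\big)\le1.$$

Let $I'$ and $I''$ be the halves of $I$. Put $\beta=1$ if a border joins a node of $I'$ to a node of $I''$, and $\beta=0$ otherwise. Condition on $\theta_i$ for all variables whose level is below that of $I$. This fixes $\Psi(I')$ and $\Psi(I'')$. The factors $\xi_e$ of the arcs assigned to $I$ itself remain independent, with mean at most 1.

A nonconstant coloring is determined by the positions of its changes and the ordered pair of colors at each change. There are six possible pairs. Separating the changes inside $I'$, inside $I''$, and between them gives

$$\mathbb E[\Psi(I)\mid\text{lower levels}]\le\Psi(I')\,\Psi(I'')\,(1+6t^{-5})^\beta.$$

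Although $\Psi(I')$ and $\Psi(I'')$ may be dependent, Jensen's inequality yields

$$\mathbb E\ln\Psi(I)\le\mathbb E\ln\Psi(I')+\mathbb E\ln\Psi(I'')+6t^{-5}\beta .$$

A cell below the lowest level of the band has no arcs, so its $\ln\Psi$ is at most $6t^{-5}$ times its number of borders. By induction, $\mathbb E\ln\Psi(\text{root})\le48t^{-3}$. Therefore $\Pr[\Psi(\text{root})\ge2]\le70t^{-3}$.

Call a set $Y$ of arcs *good* if every coloring of the root satisfies

$$4\,y(Q(\chi))\le|Y\cap Q(\chi)|+\varepsilon\|\chi\|.$$

Supersets of good sets are good. If $\Psi(\text{root})<2$, every term of its sum is less than 1. Taking logarithms then shows that $R$ is good.

Let $\Gamma=\sum S_ey_e$ over the arcs under consideration. The part of $R$ among them has expected spill cost $t\Gamma$, and is good with probability at least $1/2$. Hence some fixed good set has spill cost at most $2t\Gamma$. Add that set to $R_2$ whenever $R$ is not good. The expected cost is at most $140t^{-2}\Gamma\le\Gamma/t$. Doing this for all roots, classes, and bands gives the first property.

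For the second property, color $A$ red, $B$ blue, and all other nodes white. Suppose that this makes $d$ changes of color within a root. Recolor white every group that is not monochromatic. The result is a coloring with at most $2d$ changes. It creates no red-to-blue arc, and it destroys such arcs of mass at most $d/t$. The desired inequality thus holds for this root and class with error $2\varepsilon d+4d/t$. For each of the 32 classes, the numbers $d$ sum to at most $2k$. ∎

Let $R'$ be the union of $R$ and of the sets $R_1$ and $R_2$ of all strands. For a set $U$ of nodes, let $\mathrm{out}(U)$ be the set of arcs with tail in $U$ and head outside $U$. Step $j$ is an *exit* if $j-1\in U$ and $j\notin U$. It is an *entry* if $j-1\notin U$ and $j\in U$.

A step $j$ covered by $e$ is *near an end of $e$* if

$$Z(j)-Z(a_e)\le z(e)/t\qquad\text{or}\qquad Z(b_e)-Z(j-1)\le z(e)/t.$$

These steps have total length at most $2z(e)/t$.

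**LEMMA 4.7.** *Suppose that a strand covers $k$ exits and entries of $U$ in total. Let $Y$ be the set of its arcs in $\mathrm{out}(U)$. Let $Y'$ consist of the arcs of $Y$ that have no entry near an end. Then*

$$2\,y(Y')\le|R'\cap Y|+O(\varepsilon k).$$

*Proof.* If the strand covers no exit, then $Y$ is empty. Otherwise the entries divide the nodes spanned by the strand into $m\le k$ *pieces*. Within a piece, the nodes of $U$ precede the others. Let $\lambda(P)$ be the total length of the steps of the strand that are incident to nodes of piece $P$.

Suppose that $e\in Y'$ runs from piece $P$ to a different piece $P'$. The entry that ends $P$ and the entry that begins $P'$ are not near an end of $e$. Hence

$$\lambda(P),\ \lambda(P')>z(e)/t.\tag{6}$$

Every piece $P''$ strictly between them has $\lambda(P'')\le z(e)$.

Call a pair of pieces $P\le P'$ *visible* if every piece $P''$ strictly between them has $\lambda(P'')<\min\{\lambda(P),\lambda(P')\}$. There are at most $3m$ visible pairs. Indeed, if $P\ne P'$, a shorter member of the pair and a direction determine the other member.

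Each visible pair gives a box $[P\cap U,\,P'\setminus U]$ of mass at most $1/4$, and these boxes are disjoint subsets of $Y$. By Lemma 4.5, four times their total mass is at most $|R'\cap Y|+12\varepsilon m$.

It remains to treat the arcs of $Y'$ that join pairs that are not visible. Fix a band $b$. Call a piece $P$ *medium* if $t^{b-1}<\lambda(P)<2t^{b+1}$, and *large* if $\lambda(P)\ge2t^{b+1}$. Mark each medium piece, together with the nearest large piece on either side of it.

Let $e$ be a remaining arc in band $b$, running from $P$ to $P'$. By (5) and (6), both $P$ and $P'$ are medium or large. No piece strictly between them is large. Since the pair is not visible, some piece strictly between them is medium. It follows that $P$ and $P'$ are both marked.

Apply Lemma 4.6, letting $A$ and $B$ be the nodes of the marked pieces inside and outside $U$. A piece is medium for at most three bands, so there are at most $9m$ marks over all bands. Summing over the bands, four times the mass of the remaining arcs is at most $|R'\cap Y|+O(\varepsilon m)$. Add the two estimates and divide by 2. ∎

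### 4.5. *Rerouting the Flow*

We use Hoffman's circulation theorem [11]. A network with lower and upper bounds on its arcs has a feasible circulation if, for every node set, the lower bounds of the arcs entering it sum to at most the upper bounds of the arcs leaving it.

*Proof of Lemma 4.4.* Let $\nu_j$ be the mass of the arcs of $H$ that have step $j$ near an end. Fix a node set $U$, and put $h=y(H\cap\mathrm{out}(U))$. Summing Lemma 4.7 over the strands gives, for an absolute constant $c_2$,

$$2h\le|R'\cap\mathrm{out}(U)|+2\sum_{\text{entries}}\nu_j+c_2\varepsilon\sum_{\text{exits and entries}}(\mu_j+1).$$

Exits and entries alternate. So there is at most one more exit than there are entries. For the same reason, the depths of any set of arcs at the exits, minus its depths at the entries, sum to at most its mass in $\mathrm{out}(U)$. In particular,

$$\sum_{\text{exits}}\mu_j\le h+\sum_{\text{entries}}\mu_j.$$

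Since $c_2\varepsilon\le1/2$ for $t\ge t_0$, we obtain

$$h\le|R'\cap\mathrm{out}(U)|+\sum_{\text{entries}}\big(2\nu_j+2c_2\varepsilon(\mu_j+1)\big)+c_2\varepsilon.\tag{7}$$

Let $F'=(F\setminus H)\cup R'$. Put $\kappa_j=2\nu_j+3c_2\varepsilon(\mu_j+1)$ if $z_j>0$, and $\kappa_j=\infty$ otherwise. Build a network that has the arcs of $F'$, with bounds $[0,1]$, and a backward arc from $j$ to $j-1$ for each step $j$, with bounds $[d_j,d_j+\kappa_j]$. Hoffman's condition for $U$ reads

$$\sum_{\text{exits}}d_j-\sum_{\text{entries}}d_j\le|F'\cap\mathrm{out}(U)|+\sum_{\text{entries}}\kappa_j.\tag{8}$$

This is trivial if some entry has $z_j=0$. Otherwise $d_j$ equals the depth of $F$ at each entry, and is at most that depth at each exit. The left side of (8) is then at most

$$y(F\cap\mathrm{out}(U))\le|(F\setminus H)\cap\mathrm{out}(U)|+h.$$

If $U$ has an entry, (7) gives (8). If it has none, (7) gives (8) up to an error $c_2\varepsilon<1$. Both sides are integers in that case, so (8) holds again.

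Let $f$ be a feasible circulation. Flow conservation gives $d_j\le\sum_{e\ni j}f_e\le d_j+\kappa_j$. Thus $f$ and $E_1$ together form a fractional solution of the flow problem in Step 3.

Recall that $\mu_j+1\le2d_j$ whenever $z_j>0$. Also, $\sum_jz_j\nu_j\le2D/t$. Therefore

$$\sum_ef_ez(e)\le D+\sum_{j:\,z_j>0}z_j\kappa_j\le(1+O(\varepsilon))D.$$

An arc of $F'$ costs at most $z(e)$ in Step 3, plus $S_e$ if it lies in $R'\setminus R$. By Lemmas 4.5 and 4.6, these extra terms have expected sum at most $2D/t$. The lemma now follows from (4). ∎

*Proof of Theorem 4.3.* Evaluating the solution of scale $t$ at scale $t/2$ gives $g(t/2)\le g(t)-4t\,s(t)$. By Lemma 4.4, the expected cost at scale $t$ is therefore at most

$$g(t)+\tfrac14\big(g(t)-g(t/2)\big)+O\Big(\frac{\ln t}t\Big)g(t).$$

Run the scales $t_p=2^pt_0$ for $0\le p\le P$, and return the best allocation. The function $g$ is nonnegative and nondecreasing. So Lemma 4.1 applies with $\eta_p=c_3\,g(t_P)(\ln t_p)/t_p$, where the absolute constant $c_3$ is large enough to cover the case $p=0$ as well.

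For a suitable $t_P=O(\delta^{-1}\log\delta^{-1})$, the expected cost is at most $(1+\delta)g(t_P)$. This is at most $(1+\delta)(\ell+8t_Ps)$ for every fractional solution. ∎

### 4.6. *Approximation Ratios*

**COROLLARY 4.8.** *Let $\lambda$ be a sufficiently large constant. Consider the instances that have an optimum allocation with $\ell\ge\lambda s$. In randomized polynomial time, they can be approximated within $1+O(\sqrt{\log\lambda/\lambda})$, and within $1+O(1/\sqrt\lambda)$ if they have unit costs and unit pressure. For some absolute constant $c>0$, the ratio $1+c/\sqrt\lambda$ is impossible even in the latter case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* On these instances, a $(1+\delta,b)$-approximation has ratio at most $1+\delta+b/\lambda$. Take $\delta=\sqrt{\log\lambda/\lambda}$ in Theorem 4.3, and $\delta=1/\sqrt\lambda$ in Theorem 4.2.

For the lower bound, use the reduction of Theorem 3.2 with $T=\lceil\sqrt\lambda\rceil$. When the label cover value is 1, an optimum cover has $\ell\ge GT$ and $\ell+s\le GT+m$. Hence $\ell\ge\lambda s$. An algorithm with ratio $1+1/(800c_1T)$ then has expected cost at most $GT+Tm/800+2m$, which is at most $GT+k/4$ for large $T$. It distinguishes the two cases as before. ∎

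## APPENDIX: AN EXAMPLE

For $T=B=3$, the gadget of Theorem 3.2 has the points $3,\dots,9$ and the following intervals.

| Rank | Column 1 | Column 2 | Column 3 |
|---|---|---|---|
| 3 | $\{3,4,5\}$ | $\{6,7,8\}$ | $\{9\}$ |
| 2 | $\{3,4\}$ | $\{5,6,7\}$ | $\{8,9\}$ |
| 1 | $\{3\}$ | $\{4,5,6\}$ | $\{7,8,9\}$ |

Consistent labels select one row, and each row covers the gadget with three loads. The descending ranks $3,2,1$ also cover it. The ascending ranks $1,2,3$ leave the points 4 and 8 uncovered.

## REFERENCES

1. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* **45** (1998), 501–555.
2. N. Bansal, J. Naor, and O. Talmon, Efficient online weighted multi-level paging, *in* "Proc. SPAA," 2021.
3. N. Beckmann, P. B. Gibbons, B. Haeupler, and C. McGuffey, Writeback-aware caching, *in* "Proc. APOCS," 2020. Brief announcement *in* "Proc. SPAA," 2019.
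4. M. C. Carlisle, "On Local Register Allocation," Honors Thesis, University of Delaware, 1991.
5. T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling, *in* "Proc. SODA," 2012.
6. M. Charikar and S. Guha, Improved combinatorial algorithms for the facility location and $k$-median problems, *in* "Proc. FOCS," 1999.
7. M. Farach-Colton and V. Liberatore, On local register allocation, *J. Algorithms* **37** (2000), 37–65.
8. U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM* **45** (1998), 634–652.
9. T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* **56** (1960), 13–20.
10. D. Haussler and E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987), 127–151.
11. A. J. Hoffman, Some recent applications of the theory of linear inequalities to extremal combinatorial analysis, *Proc. Sympos. Appl. Math.* **10** (1960), 113–127.
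12. L. P. Horwitz, R. M. Karp, R. E. Miller, and S. Winograd, Index register allocation, *J. ACM* **13** (1966), 43–61.
13. K. Jain, M. Mahdian, and A. Saberi, A new greedy approach for facility location problems, *in* "Proc. STOC," 2002.
14. D. R. Karger, Random sampling in cut, flow, and network design problems, *Math. Oper. Res.* **24** (1999), 383–413.
15. R. Raz, A parallel repetition theorem, *SIAM J. Comput.* **27** (1998), 763–803.
16. L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, *in* "Proc. STOC," 2001.
17. K. Varadarajan, Weighted geometric set cover via quasi-uniform sampling, *in* "Proc. STOC," 2010.
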